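\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_+}
\newcommand{\Rnp}{\mathbb{R}^n_+}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gm}{\Gamma_\mu}

\title{A Perron--Frobenius theorem without homogeneity\\ and exact loop gains for strongly connected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
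We show that homogeneity can be removed from the Perron--Frobenius theorem if the eigenvector is replaced by a path and the eigenvalue by a scalar function. Every continuous monotone self-map $T$ of a nonzero closed pointed convex cone in $\R^n$ has an unbounded increasing path $\sigma$, starting at the origin, with $T\circ\sigma=\sigma\circ\lambda$. The path can be made to pass through any totally ordered set of fixed points. An analogous result holds for compact monotone self-maps of order intervals in Banach spaces. For a strongly connected network with gains of class $\Kinf$, the function $\lambda$ is a loop gain. The small gain condition is equivalent to $\lambda<\id$. In discrete time, scaling the Lyapunov functions of the subsystems by $\sigma$ gives an estimate for the unforced network that is attained, in the worst case, at every amplitude and every time. For $C^1$ operators that fix the origin and whose Jacobians are bounded, uniformly primitive and convergent at infinity, we classify all such paths. If such an operator satisfies the small gain condition, the path is unique and the power method converges to it geometrically.
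\end{abstract}

\section{Introduction}

Small gain theorems reduce the stability of an interconnection to a property of the gains of its parts. For two input-to-state stable (ISS) systems this property concerns one scalar function, the loop gain $\gamma_{12}\circ\gamma_{21}$, which has to be smaller than the identity \cite{JTP94,JMW96}. For $n$ systems with linear gains it concerns one number, the Perron root of the gain matrix. The Perron vector then supplies the weights of a Lyapunov function, and with these weights the passage from $n$ estimates to one costs nothing.

Dashkovskiy, R\"uffer and Wirth \cite{DRW10} treated $n$ systems with nonlinear gains. The gains define a monotone operator $\Gm$ on $\Rnp$, and the small gain condition asks that $\Gm(s)\not\ge s$ for $s\neq0$. These authors observe that a nonlinear substitute for the Perron vector is needed. For strongly connected networks that satisfy the small gain condition they construct an increasing path $\sigma$ with
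\begin{equation}\label{eq:omega}
\Gm(\sigma(r))<\sigma(r),\qquad r>0 .
\end{equation}
Paths of this kind have since been studied in \cite{Ruf10,DIRR15}, computed on bounded ranges in \cite{RW11,GW12}, and their existence for finite networks has been characterized in \cite{Kaw25}. Left and right eigenvectors of max-preserving maps are defined in \cite{Ruf17}. All these objects solve inequalities and presuppose stability. An eigenvalue equation appears in \cite[Proposition~7.1]{DRW10} only for homogeneous operators. Homogeneity, or a weakened form of it, is also the standard hypothesis of nonlinear Perron--Frobenius theory \cite{GG04,LN12,Lin21}, and nonlinear gains rarely have it.

Here we ask whether a Perron vector and a Perron root exist for arbitrary nonlinear gains. To see what they should be, write $Av=\rho v$ as $A\circ\sigma=\sigma\circ\lambda$ with $\sigma(r)=rv$ and $\lambda(r)=\rho r$. In this form the equation makes sense for any operator $T$:
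\begin{equation}\label{eq:eigen}
T\circ\sigma=\sigma\circ\lambda .
\end{equation}
We call an increasing path $\sigma$ that solves \eqref{eq:eigen} an \emph{eigenpath}, and the scalar function $\lambda$ its eigenvalue. Our main result, Theorem~\ref{thm:main}, implies that every continuous monotone operator on $\Rnp$ has an unbounded eigenpath. No homogeneity, concavity, smoothness, irreducibility or stability is assumed. The theorem also covers other cones and certain infinite-dimensional state spaces, and it allows us to prescribe fixed points and complete monotone orbits that the path has to contain.

The other parts of the classical theory have counterparts as well. For irreducible gain matrices with entries in $\Kinf\cup\{0\}$ all eigenpaths are positive, and the small gain condition is equivalent to $\lambda<\id$. For the smooth, uniformly primitive and asymptotically linear operators of Assumption~\ref{ass:smooth}, eigenpaths correspond one to one to maximal chains of fixed points. If such an operator satisfies the small gain condition, its iterates collapse the whole orthant onto the only eigenpath, and there is a continuous left eigenfunction. Section~\ref{sec:remarks} shows that uniqueness can fail without the hypothesis at infinity.

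For discrete-time networks, eigenpaths turn the construction of \cite{DRW10} into a lossless one. When the gain matrix is primitive and the gains are aggregated strictly, for instance by summation, no other scaling has this property. In continuous time, again for strict aggregation, the sign of $\lambda-\id$ decides level by level whether the gains force decay. Neither statement requires the small gain condition.

The closest earlier results come from monotone dynamics. Dancer and Hess \cite{DH91} proved, under a compactness assumption, that two ordered fixed points with no third one between them are joined by a complete monotone orbit; see also \cite{HS05}. The proof of \eqref{eq:omega} in \cite{DRW10} uses a similar orbit coming from infinity. An orbit is a discrete set, and the curve obtained by interpolating it is in general not invariant. Smith \cite{Smi86} constructed monotone invariant curves of smooth maps, issuing from a linearly unstable fixed point. For Frenkel--Kontorova models, which are periodic, ordered invariant circles appear in \cite{Gol92}, and Qin \cite{Qin12} obtained sliding states from Schauder's theorem. The idea of finding an invariant curve as a fixed point of the induced map on curves goes back to Hadamard. Our existence proof is short and uses this idea without any contraction. Once increasing paths are parametrized by a linear functional, they form a compact convex set, and so do the paths through a given chain.

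Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:examples} gives two examples. The results on eigenpaths are stated in Section~\ref{sec:operators}. They are applied to Lyapunov functions in Section~\ref{sec:lyap} and to other monotone systems in Section~\ref{sec:appl}. Their proofs are deferred to Section~\ref{sec:construction}. Section~\ref{sec:remarks} contains two counterexamples, and Section~\ref{sec:concl} a summary.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}

For $x,y\in\R^n$ the relations $x\le y$ and $x<y$ are meant in every component, and $x\lneqq y$ means $x\le y$ and $x\ne y$. Maxima of vectors are taken componentwise. We write $|\cdot|$ for the $1$-norm, $e_j$ for the unit vectors and $\one=(1,\dots,1)^T$. Powers of maps denote iterates. The class $\K$ consists of the continuous strictly increasing functions $\Rp\to\Rp$ that vanish at $0$, and $\Kinf$ of the unbounded ones among them. For a function $\lambda$ on $\Rp$, the statement $\lambda<\id$ means $\lambda(r)<r$ for all $r>0$.

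A map $T$ of an ordered set is \emph{monotone} if $x\le y$ implies $T(x)\le T(y)$. Two points are \emph{comparable} if $x\le y$ or $y\le x$. A \emph{chain} is a set of pairwise comparable points. A nonnegative square matrix $A$ is \emph{irreducible} if for all $i,j$ some power $A^k$, $k\ge1$, has a positive $(i,j)$ entry. It is \emph{primitive} if some power has only positive entries.

\subsection{Problem statement}\label{sec:problem}

Consider $n$ subsystems with states $x_i\in\R^{N_i}$ and a common input $u$. Each has a continuous function $V_i:\R^{N_i}\to\Rp$ that is bounded above and below by $\Kinf$ functions of the Euclidean norm $\|x_i\|$. We put $x=(x_1,\dots,x_n)$ and $v(x)=(V_1(x_1),\dots,V_n(x_n))^T$.

As in \cite{DRW10}, the couplings are described by a gain matrix $\Gamma=(\gamma_{ij})\in(\Kinf\cup\{0\})^{n\times n}$ and by aggregation functions $\mu_i:\Rnp\to\Rp$. We allow diagonal gains. Each $\mu_i$ is assumed to be continuous and monotone, to vanish exactly at the origin, and to satisfy $\mu_i(s)\to\infty$ as $|s|\to\infty$. The \emph{gain operator} is
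\[
\Gm:\Rnp\to\Rnp,\qquad \Gm(s)_i=\mu_i\big(\gamma_{i1}(s_1),\dots,\gamma_{in}(s_n)\big).
\]
We call $\mu$ \emph{strict} if every $\mu_i$ is strictly increasing in each variable separately. Summation is strict, and so are the aggregations derived in \cite[Section~3]{DRW10} for linear systems and for neural networks. Maximization is not.

The matrix $\Gamma$ is called irreducible or primitive if its adjacency matrix $A_\Gamma$ is. Irreducibility means that the network is strongly connected. By induction on $k$, whenever $(A_\Gamma^k)_{ij}>0$ we have:
\begin{itemize}
\item[(G1)] the function $r\mapsto\Gm^k(re_j)_i$ is positive on $(0,\infty)$ and unbounded;
\item[(G2)] if $\mu$ is strict, then $\Gm^k(s)_i$ is strictly increasing in $s_j$.
\end{itemize}

A discrete-time network $x(k+1)=f(x(k),u(k))$ \emph{has the gains} $\Gm$ and $\gamma_u\in(\K\cup\{0\})^n$ if
\begin{equation}\label{eq:disc}
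v(f(x,u))\le\max\{\Gm(v(x)),\gamma_u(\|u\|)\}\qquad\text{for all }x,u .
\end{equation}
For a continuous-time network $\dot x_i=f_i(x,u)$ we assume that the $f_i$ are continuous and that $V_i$ is locally Lipschitz away from the origin, with Clarke gradient $\partial V_i$. The gain condition of \cite{DRW10} is that, for $x_i\neq0$,
\begin{equation}\label{eq:cont}
V_i(x_i)\ge\overline\Gamma_\mu(v(x),\|u\|)_i\quad\Longrightarrow\quad
\langle\zeta,f_i(x,u)\rangle\le-\alpha_i(\|x_i\|)\ \text{ for all }\zeta\in\partial V_i(x_i).
\end{equation}
Here $\alpha_i$ is continuous and positive on $(0,\infty)$, and $\overline\Gamma_\mu:\R^{n+1}_+\to\Rnp$ is continuous and monotone with $\overline\Gamma_\mu(s,0)=\Gm(s)$.

We want to replace the $n$ estimates in \eqref{eq:disc} or \eqref{eq:cont} by a single estimate that is sharp at every amplitude.

\subsection{Paths and eigenpaths}

The main theorem holds on the following state spaces.

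\begin{assumption}\label{ass:X}
$E$ is a real Hausdorff locally convex space, ordered by a closed convex cone $K$, so that $x\le y$ means $y-x\in K$. A continuous linear functional $\ell$ is positive on $K\setminus\{0\}$. The set $X\subset E$ is convex, and
\begin{itemize}
\item[(X1)] $X$ has a least element;
\item[(X2)] the sets $X_R=\{x\in X:\ell(x)\le R\}$ are compact;
\item[(X3)] either $X$ has a greatest element, or $X+\Rp e\subset X$ for some $e\in K\setminus\{0\}$.
\end{itemize}
\end{assumption}

Then $I=\ell(X)$ is a compact interval or a closed half-line. Comparable points with the same value of $\ell$ are equal. Every nonzero closed pointed convex cone $X=K\subset\R^n$ satisfies the assumption, with $\ell$ in the interior of the dual cone. For $X=\Rnp$ we always take $\ell(s)=s_1+\dots+s_n$.

\begin{definition}
A \emph{path} is a monotone map $\sigma:I\to X$ with $\ell(\sigma(r))=r$ for all $r\in I$. It is an \emph{eigenpath} of $T:X\to X$, with \emph{eigenvalue} $\lambda:I\to I$, if $T\circ\sigma=\sigma\circ\lambda$.
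\end{definition}

Paths are continuous by Lemma~\ref{lem:compact} below. In $\Rnp$ they satisfy $\sigma(0)=0$ and $|\sigma(b)-\sigma(a)|=|b-a|$. A point $x$ lies on $\sigma$ if and only if $\sigma(\ell(x))=x$. The eigenvalue is determined by $\lambda=\ell\circ T\circ\sigma$, so it is continuous and nondecreasing if $T$ is continuous and monotone.

The normalization is only a choice of parameter. If $\tau\in\Kinf^n$ satisfies $T\circ\tau=\tau\circ\nu$ and $\varphi=|\tau|$, then $\tau\circ\varphi^{-1}$ is an eigenpath with eigenvalue $\varphi\circ\nu\circ\varphi^{-1}$.

\section{Examples of eigenpaths}\label{sec:examples}

\subsection{Homogeneous operators}

Let $T(rs)=rT(s)$ for $r\ge0$, and let $T(s)=\rho s$ for some $s\in\Rnp$ with $|s|=1$. Then the ray $\sigma(r)=rs$ is an eigenpath with $\lambda(r)=\rho r$. This covers linear gains, and the operators obtained in \cite{DRW10} from linear subsystems with quadratic Lyapunov functions.

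\subsection{Two subsystems}\label{sec:two}

Every $\nu\in\Kinf$ has, for each $p\ge1$, a root $\lambda\in\Kinf$ with $\lambda^p=\nu$ and with the same fixed points as $\nu$. Indeed, on each component of $\{r:\nu(r)\ne r\}$ the map $\nu$ is conjugate to a translation of $\R$ by $\pm1$. Let $\lambda$ correspond to the translation by $\pm1/p$ there, and put $\lambda(r)=r$ elsewhere. This is an increasing bijection of $\Rp$, hence continuous.

Now let $\Gm(s)=(\gamma_{12}(s_2),\gamma_{21}(s_1))^T$ with $\gamma_{12},\gamma_{21}\in\Kinf$. Choose $\lambda$ with $\lambda^2=\gamma_{12}\circ\gamma_{21}$ and put $\tau=(\id,\gamma_{21}\circ\lambda^{-1})^T$. Then
\[
\Gm(\tau(r))=(\lambda(r),\gamma_{21}(r))^T=\tau(\lambda(r)).
\]
Up to the choice of parameter, the eigenvalue is thus a square root of the classical loop gain. Networks with several overlapping cycles offer no evident formula of this kind.

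\section{Monotone operators and their eigenpaths}\label{sec:operators}

This section states the results on eigenpaths. They are proved in Section~\ref{sec:construction}.

\begin{theorem}[Existence]\label{thm:main}
Let $X$ satisfy Assumption~\ref{ass:X}. Let $T:X\to X$ be continuous and map comparable points to comparable points, as every monotone map does. Let $C\subset X$ be a chain, possibly empty, with $C\subset T(C)$. Then $T$ has an eigenpath that passes through all points of $C$.
\end{theorem}

The condition on $C$ holds for any chain of fixed points, and for any monotone sequence with $T(s^{k+1})=s^k$ for all $k\geq 0$.

An operator $T$ on $\Rnp$ satisfies the \emph{small gain condition}, written $T\not\ge\id$, if $T(s)\not\ge s$ for all $s\ne0$. The construction in \cite{DRW10} works in the set
\[
\Psi_\infty=\bigcap_{k\ge0}\Gm^k(\Psi),\qquad\text{where }\Psi=\{s\in\Rnp:\Gm(s)\le s\}.
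\]

\begin{theorem}[Irreducible gain operators]\label{thm:irr}
Let $\Gamma\in(\Kinf\cup\{0\})^{n\times n}$ be irreducible, and let $\sigma$ be any eigenpath of $\Gm$, with eigenvalue $\lambda$.
\begin{itemize}
\item[(i)] The functions $\lambda,\sigma_1,\dots,\sigma_n$ are positive on $(0,\infty)$ and unbounded.
\item[(ii)] We have $\Gm\not\ge\id$ if and only if $\lambda<\id$. In this case $\Psi_\infty$ is the union of all eigenpaths.
\item[(iii)] If $\mu$ is strict, then every chain of fixed points of $\Gm$ lies on an eigenpath whose components and eigenvalue belong to $\Kinf$.
\end{itemize}
\end{theorem}

\begin{remark}
For an eigenpath as in (iii) put $S(s)=(\sigma_1(s_1),\dots,\sigma_n(s_n))^T$. Then $S^{-1}\circ\Gm\circ S$ maps $r\one$ to $\lambda(r)\one$. This extends the fact that an irreducible nonnegative matrix is diagonally similar to a multiple of a stochastic matrix.
\end{remark}

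The counterparts of simplicity and dominance of the Perron root need more structure.

\begin{assumption}\label{ass:smooth}
The map $T:\Rnp\to\Rnp$ is $C^1$ with $T(0)=0$. Its Jacobian is bounded and satisfies $DT(s)\ge P$ entrywise for a fixed primitive matrix $P$. Moreover, $DT(s)$ converges to a matrix $A_\infty$ as $\min_is_i\to\infty$.
\end{assumption}

This holds for $T(s)_i=\sum_j\gamma_{ij}(s_j)$ if $\Gamma$ is primitive and each nonzero gain has a continuous positive derivative on $\Rp$ with a finite positive limit at infinity. Since $T(s)=\int_0^1DT(ts)s\,dt$, the assumption implies
\begin{equation}\label{eq:asym}
T(s)=A_\infty s+o(|s|)\qquad\text{as }\min_is_i\to\infty .
\end{equation}

\begin{theorem}[Smooth operators]\label{thm:smooth}
Let $T$ satisfy Assumption~\ref{ass:smooth}.
\begin{itemize}
\item[(i)] Every eigenpath is $C^1$, with $\sigma'\ge c_0\one$ for a constant $c_0>0$. If $\sigma(r)$ is a fixed point of $T$, then $\lambda'(r)$ is the spectral radius of $DT(\sigma(r))$.
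\item[(ii)] The fixed points on an eigenpath form a maximal chain in the set of fixed points of $T$. Every such maximal chain lies on exactly one eigenpath.
\item[(iii)] If $T\not\ge\id$, there is exactly one eigenpath $\sigma$, and there are $C_0>0$ and $\theta\in(0,1)$ with
\begin{equation}\label{eq:collapse}
\big|T^k(s)-\sigma(|T^k(s)|)\big|\le C_0\theta^k\,|T^k(s)|\qquad\text{for all }s\in\Rnp,\ k\ge0 .
\end{equation}
In this case $W(s)=\lim_{k\to\infty}\lambda^{-k}(|T^k(s)|)$ exists and is continuous and monotone, with $W\circ T=\lambda\circ W$ and $W\circ\sigma=\id$.
\end{itemize}
\end{theorem}

Estimate \eqref{eq:collapse} says that the power method converges. If $\tau$ is any path and $\tau_k$ is the normalized parametrization of $T^k\circ\tau$, then $|\tau_k(r)-\sigma(r)|\le C_0\theta^kr$ for all $r\ge0$.

\section{Lyapunov functions}\label{sec:lyap}

Let $\Gamma$ be irreducible and let $\sigma$ be an eigenpath of $\Gm$ with eigenvalue $\lambda$. Define
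\begin{equation}\label{eq:V}
N(s)=\min\{r\ge0:s\le\sigma(r)\},\qquad V(x)=N(v(x)).
\end{equation}
By Theorem~\ref{thm:irr}(i), $N$ is finite and $N(s)\to0$ as $s\to0$. It is also monotone and lower semicontinuous, with $N(s)\ge|s|$ and $N(\sigma(r))=r$. Hence $V$ is bounded above and below by $\Kinf$ functions of $\|x\|$. If $\sigma\in\Kinf^n$, then $V$ is continuous and has the form used in \cite{DRW10},
\[
V(x)=\max_i\sigma_i^{-1}(V_i(x_i)).
\]

\begin{theorem}[Discrete time]\label{thm:disc}
Let $\Gamma$ be irreducible and let $V$ be given by \eqref{eq:V}.
\begin{itemize}
\item[(i)] Every network with \eqref{eq:disc} satisfies $V(f(x,u))\le\max\{\lambda(V(x)),N(\gamma_u(\|u\|))\}$. If $\Gm\not\ge\id$, its solutions obey the ISS estimate
\[
V(x(k))\le\max\big\{\lambda^k(V(x(0))),\,N(\gamma_u(\|u\|_\infty))\big\}.
\]
\item[(ii)] Let $u=0$, $r\ge0$ and $k\ge0$. The maximum of $V(x(k))$ over all networks with \eqref{eq:disc} and all initial states with $V(x(0))\le r$ equals $\lambda^k(r)$. A single network attains it for all $r$ and $k$.
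\item[(iii)] Let $\Gamma$ be primitive and $\mu$ strict. For $\tau\in\Kinf^n$ put
\[
V_\tau(x)=\max_i\tau_i^{-1}(V_i(x_i)),\qquad\nu(r)=\max_i\tau_i^{-1}\big(\Gm(\tau(r))_i\big).
\]
If (ii) holds with $V_\tau,\nu$ in place of $V,\lambda$, then $\Gm\circ\tau=\tau\circ\nu$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) With $r=V(x)$ we have $v(x)\le\sigma(r)$, so $\Gm(v(x))\le\sigma(\lambda(r))$. Together with \eqref{eq:disc} this gives the first inequality. The second follows by induction, because $\lambda<\id$ by Theorem~\ref{thm:irr}(ii).

(ii) The upper bound follows from the first inequality in (i). For equality take scalar subsystems with $V_i(x_i)=|x_i|$ and $f(x,u)=\Gm(v(x))$. The solution starting at $\sigma(r)$ is $x(k)=\sigma(\lambda^k(r))$.

(iii) The definition of $\nu$ gives $\Gm\circ\tau\le\tau\circ\nu$. Suppose that equality fails at $r$, and choose $m$ such that $A_\Gamma^m$ has positive entries. By (G2),
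\[
\Gm^{m+1}(\tau(r))<\Gm^m(\tau(\nu(r)))\le\tau(\nu^{m+1}(r)).
\]
Every unforced solution with $V_\tau(x(0))\le r$ has $v(x(m+1))\le\Gm^{m+1}(\tau(r))$. So the value $\nu^{m+1}(r)$ is not attained.
\end{proof}

A path that interpolates one complete monotone orbit gives equality in (ii) at the levels of that orbit. Part (iii) shows that, for primitive $\Gamma$ and strict $\mu$, equality at all levels is the same as the eigenvalue equation.

Condition \eqref{eq:cont} allows arbitrarily slow subsystems. In continuous time the gains can therefore determine only the direction in which $V$ moves. This direction can be read off from $\lambda$.

\begin{theorem}[Continuous time]\label{thm:cont}
Let $\Gamma$ be irreducible, $\mu$ strict, and $\sigma\in\Kinf^n$ an eigenpath of $\Gm$. Let $V$ be given by \eqref{eq:V}, and let $0<a\le b$.
\begin{itemize}
\item[(i)] Suppose that $\lambda(r)<r$ on $[a,b]$. For every network with \eqref{eq:cont} there are $\delta,t^*>0$ such that $\|u\|_\infty\le\delta$ and $V(x(0))\le b$ imply $V(x(t))\le b$ for $t\ge0$ and $V(x(t))\le a$ for $t\ge t^*$.
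\item[(ii)] Suppose that $\lambda(r)>r$ on $[a,b]$. Then some network with \eqref{eq:cont} and Lipschitz right-hand side has an unforced solution with $V(x(0))=a$ and $V(x(t))>b$ for some $t>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) On $[a,b]$ we have $\Gm(\sigma(r))=\sigma(\lambda(r))<\sigma(r)$. By compactness there are $\eta\in(0,a)$ and $\delta>0$ with
\[
\overline\Gamma_\mu(\sigma(r+\eta),\delta)\le\sigma(r-\eta),\qquad r\in[a,b].
\]
Let $c>0$ be a common lower bound for $\alpha_i(\|x_i\|)$ on the compact sets $\{\sigma_i(a-\eta)\le V_i\le\sigma_i(b+\eta)\}$. Suppose that $V(x(t_0))\le r$ with $r\in[a,b]$. As long as $V(x(t))\le r+\eta$, condition \eqref{eq:cont} shows that $V_i(x_i(t))$ decreases at rate at least $c$ whenever it exceeds $\sigma_i(r-\eta)$. Thus
\[
V_i(x_i(t))\le\max\{\sigma_i(r)-c(t-t_0),\ \sigma_i(r-\eta)\}.
\]
In particular $V$ never reaches $r+\eta$, and the estimate holds for all $t\ge t_0$. Since $\sigma_i$ is $1$-Lipschitz, $V(x(t))\le r-\eta$ for $t\ge t_0+\eta/c$. Starting with $r=b$, finitely many such steps prove the claim.

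(ii) Choose $\eta\in(0,a)$ and $\varepsilon>0$ with $\Gm(\sigma(r-\eta))\ge\sigma(r+\eta)+2\varepsilon\one$ on $[a,b]$. For $\kappa\in(0,1)$ and $L>0$ put
\[
g_i(s)=\inf_{y\in\Rnp}\big(\kappa\Gm(y)_i+L|s-y|\big).
\]
Then $g$ is Lipschitz and $0\le g\le\kappa\Gm$. For $\kappa$ close to $1$ and $L$ large, $g(s)\ge\Gm(s)-\varepsilon\one$ whenever $0\le s\le\sigma(b)$. The scalar subsystems $\dot x_i=-x_i+g_i(v(x))$ with $V_i(x_i)=|x_i|$ satisfy \eqref{eq:cont} with $\alpha_i=(1-\kappa)\id$.

Let $x(0)=\sigma(a)$ and suppose that $V(x(t))\le b$ for all $t$. Let $x(t_0)\ge\sigma(r)$ with $r\in[a,b]$. As long as $x(t)\ge\sigma(r-\eta)$, each component below $\sigma_i(r+\eta)$ grows at rate at least $\varepsilon$. Hence $x(t)\ge\sigma(r)$ for $t\ge t_0$, and $x(t)\ge\sigma(r+\eta)$ for $t\ge t_0+\eta/\varepsilon$. After finitely many steps $V(x(t))>b$, a contradiction.
\end{proof}

An \emph{$\Omega$-path} in the sense of \cite[Definition~5.1]{DRW10} is a function in $\Kinf^n$ that satisfies \eqref{eq:omega} and whose components are locally bi-Lipschitz on $(0,\infty)$. For smooth operators, Theorem~\ref{thm:smooth} produces one on the whole half-line by finitely many compositions.

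\begin{corollary}[An explicit $\Omega$-path]\label{cor:explicit}
Let $T=\Gm$ satisfy Assumption~\ref{ass:smooth} and $T\not\ge\id$, and let $DT(0)$ and $A_\infty$ have spectral radii less than one. Then $t\mapsto T^k(t\one)$ is an $\Omega$-path for all sufficiently large $k$.
\end{corollary}

\begin{proof}
Let $\sigma$ be the eigenpath. The small gain condition gives $\lambda<\id$. Let $w>0$ be a left Perron vector of $DT(0)$, with root $\rho<1$. As $r\to0$,
\[
w^T\big(\sigma(r)-\sigma(\lambda(r))\big)=(1-\rho+o(1))\,w^T\sigma(r).
\]
By \eqref{eq:asym} the same holds as $r\to\infty$, with the Perron data of $A_\infty$. Hence $r-\lambda(r)\ge cr$ on $\Rp$ for some $c>0$. Theorem~\ref{thm:smooth}(i) now gives $\sigma(r)-T(\sigma(r))\ge c_0cr\one$. Let $M$ be a Lipschitz constant of $T$. For $s=T^k(t\one)$, estimate \eqref{eq:collapse} yields
\[
s-T(s)\ge\big(c_0c-(1+M)C_0\theta^k\big)|s|\one ,
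\]
which is positive for large $k$ and all $t>0$. Finally, the derivative of $t\mapsto T^k(t\one)$ is bounded and at least $P^k\one>0$.
\end{proof}

\section{Applications to other monotone systems}\label{sec:appl}

\subsection{Order intervals in Banach spaces}

\begin{corollary}\label{cor:banach}
Let a Banach space be ordered by a closed pointed convex cone, and let $p\le q$, $p\ne q$. Let $T$ be a continuous monotone self-map of $[p,q]=\{x:p\le x\le q\}$ with relatively compact image. Then there are a continuous, injective and monotone map $\sigma:[0,1]\to[p,q]$ with $\sigma(0)=p$, $\sigma(1)=q$, and a continuous nondecreasing map $\lambda:[0,1]\to[0,1]$, such that $T\circ\sigma=\sigma\circ\lambda$. The arc $\sigma$ can be chosen to contain any given chain $C$ with $C\subset T(C)$.
\end{corollary}

\begin{proof}
Let $X$ be the closed convex hull of $T([p,q])\cup\{p,q\}$. It is compact, lies in $[p,q]$, contains $C$, and satisfies $T(X)\subset X$. Its closed linear span $E$ is separable. Let $K$ be the part of the cone in $E$. Choose a weak$^*$ dense sequence $(\ell_m)$ among the functionals on $E$ that have norm at most one and are nonnegative on $K$. By the Hahn--Banach theorem, $\ell=\sum_m2^{-m}\ell_m$ is positive on $K\setminus\{0\}$. Apply Theorem~\ref{thm:main} and rescale the parameter.
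\end{proof}

Suppose that $p$ and $q$ are fixed points, so that $\lambda$ is onto. Either $\lambda$ has a fixed point in $(0,1)$, and $T$ has a third fixed point, or $\lambda-\id$ has constant sign on $(0,1)$. In the second case every inner point of the arc lies on a complete monotone orbit joining $p$ and $q$. The order interval trichotomy of \cite{DH91,HS05} thus follows from its one-dimensional case.

\subsection{Semiflows}

\begin{corollary}
Let $X$ satisfy Assumption~\ref{ass:X}, and let $(T_t)_{t\ge0}$ be a continuous semiflow of monotone maps on $X$. Every chain of equilibria lies on a path that is an eigenpath of all $T_t$.
\end{corollary}

\begin{proof}
Let $\mathcal E_m$ be the set of eigenpaths of $T_{2^{-m}}$ through the chain. It is nonempty by Theorem~\ref{thm:main} and compact by Lemma~\ref{lem:compact}, and $\mathcal E_{m+1}\subset\mathcal E_m$. A path in the intersection is invariant for all dyadic $t$. Its image is closed in $X$, so it is invariant for all $t$.
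\end{proof}

\subsection{Systems that are not monotone}

Every control system acts monotonically on sets. This gives a nonlinear analogue of the invariant convex body in the theory of the joint spectral radius \cite{Pro96}.

\begin{corollary}
Let $D$ be a nonempty compact metric space, and let $f:\R^d\times D\to\R^d$ be continuous with $f(0,\cdot)=0$. There are compact convex sets $B_r\subset\R^d$, $r\ge0$, and a continuous nondecreasing function $\lambda:\Rp\to\Rp$ such that
\[
\operatorname{conv}f(B_r\times D)=B_{\lambda(r)},\qquad r\ge0 .
\]
The sets contain the origin, increase with $r$ and depend continuously on $r$ in the Hausdorff metric. The set $B_r$ has mean width $r$, but may have empty interior.
\end{corollary}

\begin{proof}
Identify a compact convex set with its support function in the space $E$ of continuous functions on the unit sphere, ordered pointwise. Let $\ell$ be twice the mean value, and let $X$ consist of the sets that contain $0$. Then (X1) is clear, and (X3) holds with $e$ the unit ball. The mean width of a set in $X$ bounds its radius up to a constant, so (X2) follows from Blaschke's selection theorem. The map $B\mapsto\operatorname{conv}f(B\times D)$ is a continuous monotone self-map of $X$, and Theorem~\ref{thm:main} applies.
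\end{proof}

\section{Path construction}\label{sec:construction}

\subsection{Technical lemmas}

Let $X$ satisfy Assumption~\ref{ass:X}. We regard the set $\cP$ of all paths as a subset of the locally convex space $E^I$ with the product topology.

\begin{lemma}\label{lem:compact}
The set $\cP$ is convex and compact. The evaluation $(\sigma,r)\mapsto\sigma(r)$ is continuous on $\cP\times I$.
\end{lemma}

\begin{proof}
The conditions $\ell(\sigma(r))=r$ and $\sigma(b)-\sigma(a)\in K$ for $a\le b$ are convex and closed. So $\cP$ is a closed convex subset of the compact convex set $\prod_{r\in I}X_r$.

Fix $R$ and an open neighborhood $U$ of $0$ in $E$. The set $((X_R-X_R)\cap K)\setminus U$ is compact and does not contain $0$. Hence $\ell\ge\delta$ on this set for some $\delta>0$. It follows that $\sigma(b)-\sigma(a)\in U$ for all $\sigma\in\cP$ whenever $a\le b\le R$ and $b-a<\delta$. Thus $\cP$ is equicontinuous on bounded intervals, which implies joint continuity of the evaluation.
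\end{proof}

\begin{lemma}\label{lem:chain}
For every chain $C\subset X$, the set $\cP_C$ of paths through $C$ is nonempty, convex and compact.
\end{lemma}

\begin{proof}
The set $\cP_C$ is defined in $\cP$ by the closed affine conditions $\sigma(\ell(c))=c$, $c\in C$. It remains to find one element.

Add to $C$ the least element of $X$, and the greatest one if it exists, and let $C'$ be the closure of the result in $X$. Comparability is a closed relation, so $C'$ is a chain. The functional $\ell$ is injective on $C'$ and has a monotone inverse $\sigma:\ell(C')\to C'$. By (X2), $\ell(C')$ is closed. Extend $\sigma$ affinely across each bounded component of $I\setminus\ell(C')$. If there is an unbounded component $(m,\infty)$, put $\sigma(r)=\sigma(m)+(r-m)e/\ell(e)$ on it, with $e$ from (X3). The result is a path through $C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the theorem of Fan and Glicksberg \cite{Fan52,Gli52}: a set-valued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point, provided that its graph is closed and its values are nonempty and convex.

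For $\sigma\in\cP_C$ the set $T(\sigma(I))$ is a chain. Let $F(\sigma)$ be the set of paths through it,
\[
F(\sigma)=\big\{\tau\in\cP:\ \tau\big(\ell(T(\sigma(r)))\big)=T(\sigma(r))\text{ for all }r\in I\big\}.
\]
By Lemma~\ref{lem:chain}, $F(\sigma)$ is nonempty and convex. Since $C\subset T(C)\subset T(\sigma(I))$, we have $F(\sigma)\subset\cP_C$. For each fixed $r$, both sides of the defining equation are continuous in $(\sigma,\tau)$, by Lemma~\ref{lem:compact} and the continuity of $T$. So $F$ has a closed graph. Hence some $\sigma\in\cP_C$ satisfies $\sigma\in F(\sigma)$. This is \eqref{eq:eigen} with $\lambda=\ell\circ T\circ\sigma$. \qed

\subsection{Irreducible gain operators}

\begin{lemma}\label{lem:pos}
Let $T:\Rnp\to\Rnp$ be continuous and monotone with $T(0)=0$. Let $B$ be an irreducible nonnegative matrix such that $r\mapsto T(re_j)_i$ is positive on $(0,\infty)$ and unbounded whenever $B_{ij}>0$. Then the components and the eigenvalue of every eigenpath are positive on $(0,\infty)$ and unbounded.
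\end{lemma}

\begin{proof}
If $B_{ij}>0$, then
\[
\lambda(r)\ge\sigma_i(\lambda(r))=T(\sigma(r))_i\ge T(\sigma_j(r)e_j)_i .
\]
The functions $\sigma_j$ are nondecreasing and sum to $\id$. So at least one of them is unbounded, and at least one is positive on $(0,\infty)$. If $\sigma_j$ is unbounded, the displayed inequality shows that $\lambda$ and $\sigma_i$ are unbounded. If $\sigma_j$ is positive on $(0,\infty)$, it shows that $\lambda$ and $\sigma_i\circ\lambda$ are positive there. Since $\lambda(r)\to0$ as $r\to0$, the same then holds for $\sigma_i$. By irreducibility both properties pass to all components.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:irr}]
(i) This follows from (G1) and Lemma~\ref{lem:pos}.

(ii) If $\lambda(r)\ge r$ for some $r>0$, then $\Gm(\sigma(r))\ge\sigma(r)$, and the small gain condition fails. Conversely, let $\lambda<\id$ and $s\le\Gm(s)$. By (i), $s\le\sigma(r)$ for some $r$. Then $s\le\Gm^k(s)\le\sigma(\lambda^k(r))\to0$, so $s=0$.

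Now let $\Gm\not\ge\id$. Every eigenpath lies in $\Psi$ and is mapped onto itself, because its eigenvalue is onto. So it lies in $\Psi_\infty$. For the converse note that $\Gm$ is a proper map by (G1), and that $\Gm(\Psi)\subset\Psi$. The sets $\Gm^k(\Psi)$ are therefore closed and nested. For $s\in\Psi_\infty$ the sets $\Gm^{-1}(s)\cap\Gm^k(\Psi)$ are nonempty, compact and nested, so $s$ has a preimage in $\Psi_\infty$. As in \cite{DRW10}, repeating this gives a sequence $s=s^0\le s^1\le\cdots$ with $\Gm(s^{k+1})=s^k$. By Theorem~\ref{thm:main} the sequence lies on an eigenpath.

(iii) Let $p\ge1$ be the period of $A_\Gamma$. By the Frobenius normal form \cite{BP79}, the indices split into classes $J_0,\dots,J_{p-1}$ with two properties. The components of $\Gm$ in $J_{j+1}$ depend only on the variables in $J_j$, where $J_p=J_0$. The diagonal block $B$ of $A_\Gamma^p$ belonging to $J_0$ is primitive. Write $G_j:\R_+^{J_j}\to\R_+^{J_{j+1}}$ for the blocks of $\Gm$ and put $H=G_{p-1}\circ\dots\circ G_0$.

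The $J_0$-parts of the given fixed points form a chain of fixed points of $H$. Let $\tau$ be an eigenpath of $H$ through them, with eigenvalue $\nu$. By (G1) and Lemma~\ref{lem:pos}, $\nu$ and the components of $\tau$ are unbounded. Choose $m$ such that $B^m$ has positive entries. For $a<b$, property (G2) gives
\[
\tau(\nu^m(a))=H^m(\tau(a))<H^m(\tau(b))=\tau(\nu^m(b)).
\]
So $\nu$ is injective, and hence $\nu\in\Kinf$. As $\nu^m$ is onto, the components of $\tau$ belong to $\Kinf$ as well.

Choose $\lambda\in\Kinf$ with $\lambda^p=\nu$ as in Section~\ref{sec:two}. Define $\sigma\in\Kinf^n$ by its blocks
\[
\sigma^{(0)}=\tau,\qquad\sigma^{(j)}=G_{j-1}\circ\dots\circ G_0\circ\tau\circ\lambda^{-j},\quad 1\le j\le p-1 .
\]
Then $G_j\circ\sigma^{(j)}=\sigma^{(j+1)}\circ\lambda$ for $j<p-1$, and
\[
G_{p-1}\circ\sigma^{(p-1)}=\tau\circ\nu\circ\lambda^{-(p-1)}=\sigma^{(0)}\circ\lambda .
\]
Thus $\Gm\circ\sigma=\sigma\circ\lambda$. If one of the given fixed points has $J_0$-part $\tau(r)$, then $\lambda(r)=r$, and the fixed point equals $\sigma(r)$. Normalizing the parameter completes the proof.
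\end{proof}

\subsection{Smooth operators}

Let $T$ satisfy Assumption~\ref{ass:smooth}, let $M$ be a Lipschitz constant of $T$, and choose $m$ such that $P^m$ has positive entries. For $x\le y$ we have $T^k(y)-T^k(x)\ge P^k(y-x)$. Hence there are $c_0,c_1>0$ with
\begin{equation}\label{eq:cone}
|T(y)-T(x)|\ge c_1|y-x|,\qquad T^m(y)-T^m(x)\ge c_0\,|T^m(y)-T^m(x)|\,\one .
\end{equation}
For any eigenpath $\sigma$, the first inequality shows that $\lambda$ is a bi-Lipschitz bijection of $\Rp$. The second then gives
\begin{equation}\label{eq:slope}
\sigma(b)-\sigma(a)\ge c_0(b-a)\one,\qquad 0\le a\le b .
\end{equation}
We measure the distance to $\sigma$ by $d(x)=|x-\sigma(|x|)|$. For every point $y$ on $\sigma$ we have $|y-\sigma(|x|)|=\big||y|-|x|\big|$, and therefore
\begin{equation}\label{eq:dist}
d(x)\le2|x-y| .
\end{equation}

The next lemma is a spectral gap estimate of the kind familiar from invariant manifold theory. It treats fixed points and infinity together. A neighborhood of $\infty$ means a set $\{x:\min_ix_i>R\}$.

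\begin{lemma}\label{lem:local}
Let $\sigma$ be an eigenpath. Let $z$ be a fixed point on $\sigma$ and $z_0=z$, or let $z=\infty$ and $z_0=0$. For $x\ne z_0$ comparable with $z_0$ put $\Delta(x)=d(x)/|x-z_0|$. Then $\Delta\le2$, and there are a neighborhood $U$ of $z$ and constants $C_1>0$, $\theta\in(0,1)$ such that
\[
\Delta(T^k(x))\le C_1\theta^k\Delta(x)\qquad\text{whenever }x,T(x),\dots,T^{k-1}(x)\in U .
\]
\end{lemma}

\begin{proof}
The bound $\Delta\le2$ follows from \eqref{eq:dist}. By monotonicity and \eqref{eq:cone}, all iterates of $x$ are comparable with $z_0$ and different from it.

Let $A=DT(z)$ or $A=A_\infty$, respectively. This matrix is primitive. Let $\rho$ be its Perron root and $w>0$ a left Perron vector. The hyperplane $w^Ty=0$ is invariant under $A$, and the spectral radius of $A$ on it is less than $\rho$. So there are $\theta_0<1$ and a norm $\|\cdot\|_*$ on $\R^n$ with $\|Ay\|_*\le\theta_0\rho\|y\|_*$ on this hyperplane. Scale $w$ so that $|w^Ty|\le\|y\|_*$ for all $y$. Choose $L$ with $\|y\|_*\le L|w^Ty|$ for $y\in\pm\Rnp$.

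Let $\pi(x)$ be the point of $\sigma$ with $w^T\pi(x)=w^Tx$, and put $d_*(x)=\|x-\pi(x)\|_*$. For every $y$ on $\sigma$,
\begin{equation}\label{eq:proj}
\|\pi(x)-y\|_*\le L|w^T(x-y)| .
\end{equation}
By \eqref{eq:dist} and \eqref{eq:proj}, $d$ and $d_*$ agree up to constant factors.

Fix $\varepsilon>0$. As $x$ tends to $z$, so does the whole segment from $x$ to $\pi(x)$; for $z=\infty$ this uses \eqref{eq:slope}. Hence there is a neighborhood $U$ of $z$ such that, for $x\in U$,
\begin{align*}
T(x)-T(\pi(x))&=A(x-\pi(x))+\xi,&\|\xi\|_*&\le\varepsilon d_*(x),\\
T(x)-z_0&=A(x-z_0)+\xi',&\|\xi'\|_*&\le\varepsilon\|x-z_0\|_* .
\end{align*}
For $z=\infty$ the second line is \eqref{eq:asym}. The point $T(\pi(x))$ lies on $\sigma$, so \eqref{eq:proj} gives $\|\pi(T(x))-T(\pi(x))\|_*\le L|w^T\xi|$. Therefore
\[
d_*(T(x))\le\big(\theta_0\rho+(1+L)\varepsilon\big)d_*(x),\qquad
|w^T(T(x)-z_0)|\ge(\rho-L\varepsilon)|w^T(x-z_0)| .
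\]
For small $\varepsilon$ the quotient $d_*(x)/|w^T(x-z_0)|$ thus shrinks by a factor $\theta<1$ in each step that starts in $U$. This quotient agrees with $\Delta(x)$ up to constant factors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
(i) Fix $r\ge0$ and $j\ge1$. Put $k=jm$ and $B_j=D(T^k)(\sigma(\lambda^{-k}(r)))$. As $a<b$ both tend to $r$,
\[
\sigma(b)-\sigma(a)=(B_j+o(1))\big(\sigma(\lambda^{-k}(b))-\sigma(\lambda^{-k}(a))\big).
\]
So every accumulation point of the unit vectors $(\sigma(b)-\sigma(a))/(b-a)$ lies in the set $\{B_jy/|B_jy|:y\in\Rnp,\ |y|=1\}$. The matrix $B_j$ is a product of $j$ matrices whose entries lie in a fixed compact subinterval of $(0,\infty)$. By Birkhoff's theorem \cite{Bir57}, such matrices contract Hilbert's projective metric by a uniform factor less than one. Hence the diameter of this set tends to $0$ as $j\to\infty$.

It follows that the difference quotient has a limit as $a,b\to r$, for every $r$. Thus $\sigma$ is $C^1$, and so is $\lambda=|T\circ\sigma|$. The bound on $\sigma'$ is \eqref{eq:slope}. At a fixed point, differentiating \eqref{eq:eigen} gives $DT(\sigma(r))\sigma'(r)=\lambda'(r)\sigma'(r)$. Since $\sigma'(r)>0$, the number $\lambda'(r)$ is the Perron root.

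(ii) Let $Z$ be the set of fixed points on $\sigma$. It contains $0$. Suppose that a fixed point $x\notin Z$ is comparable with all points of $Z$. Then $|x|$ lies in a component $(a,b)$ of $\{r:\lambda(r)\ne r\}$, where $b=\infty$ is possible. We have $\sigma(a)\lneqq x$, and $x\lneqq\sigma(b)$ if $b<\infty$. These are all fixed points, so by \eqref{eq:cone} the inequalities are strict in every component. Using \eqref{eq:slope} if $b=\infty$, we find $a',b'\in(a,b)$ with $\sigma(a')\le x\le\sigma(b')$. Applying $T^k$ gives $\lambda^k(a')\le|x|\le\lambda^k(b')$. Both bounds tend to the same end of $(a,b)$, a contradiction. So $Z$ is a maximal chain of fixed points.

Conversely, a maximal chain $Z$ of fixed points lies on an eigenpath $\sigma$ by Theorem~\ref{thm:main}. Let $\tau$ be a second eigenpath through $Z$, with eigenvalue $\nu$. By maximality, $Z$ is the set of fixed points on either path. So $\tau(r)=\sigma(r)$ if $\nu(r)=r$. If $\nu(r)\ne r$, the points $x^k=\tau(\nu^{-k}(r))$ converge monotonically to some $z\in Z$ or, by \eqref{eq:slope}, to $z=\infty$. Apply Lemma~\ref{lem:local} to $\sigma$ and $z$, and choose $j$ with $x^k\in U$ for $k\ge j$. Then $\Delta(x^j)\le2C_1\theta^{k-j}$ for all $k\ge j$. So $x^j$ lies on $\sigma$, and so does $\tau(r)=T^j(x^j)$. Hence $\tau=\sigma$.

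(iii) The origin is now the only fixed point, so the eigenpath is unique by (ii). The small gain condition gives $\lambda<\id$. By \eqref{eq:slope} every bounded set lies below some $\sigma(b)$, so $T^k\to0$ uniformly on bounded sets.

Let $U_0$ and $U_\infty$ be the neighborhoods from Lemma~\ref{lem:local} for $z=0$ and $z=\infty$, with common constants $C_1,\theta$. In both cases $\Delta(x)=d(x)/|x|$. By \eqref{eq:cone} there is an $R$ such that every $x\in T^m(\Rnp)$ with $|x|>R$ lies in $U_\infty$. Choose $k_0$ such that $T^k(x)\in U_0$ whenever $|x|\le R$ and $k\ge k_0$. Every nonzero orbit then consists of $m$ initial steps, a possibly empty stretch of steps starting in $U_\infty$, another $k_0$ steps, and finally steps starting in $U_0$. In any single step, \eqref{eq:dist} with $y=T(\sigma(|x|))$ and \eqref{eq:cone} give $\Delta(T(x))\le(2M/c_1)\Delta(x)$. Using this bound $m+k_0$ times and Lemma~\ref{lem:local} twice proves \eqref{eq:collapse}.

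It remains to construct $W$. Let $\rho=\lambda'(0)>0$, and choose $\varepsilon>0$ with $\theta(\rho+\varepsilon)<\rho-\varepsilon$. Fix $b>0$. Since $\lambda$ is $C^1$ with positive derivative and $\lambda^k(b)\to0$, there is a constant $C_2$ with
\[
\lambda^k(b)\le C_2(\rho+\varepsilon)^k,\qquad(\lambda^k)'\ge C_2^{-1}(\rho-\varepsilon)^k\ \text{ on }[0,b].
\]
Let $s\le\sigma(b)$ and $W_k(s)=\lambda^{-k}(|T^k(s)|)$. The numbers $|T^{k+1}(s)|$ and $\lambda(|T^k(s)|)$ lie in $[0,\lambda^{k+1}(b)]$. They differ by at most $Md(T^k(s))\le MC_0\theta^k\lambda^k(b)$. Therefore
\[
|W_{k+1}(s)-W_k(s)|\le\frac{MC_0C_2^2}{\rho-\varepsilon}\left(\frac{\theta(\rho+\varepsilon)}{\rho-\varepsilon}\right)^k .
\]
So the continuous monotone functions $W_k$ converge uniformly on bounded sets. The identities $W_k\circ T=\lambda\circ W_{k+1}$ and $W_k\circ\sigma=\id$ pass to the limit.
\end{proof}

\section{Remarks on the assumptions}\label{sec:remarks}

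Strictness of $\mu$ cannot be dropped from Theorem~\ref{thm:irr}(iii). Consider
\[
\Gm(s)=\big(\max\{\sqrt{s_1},\,s_2/10\},\ \max\{s_1/10,\,s_2^2\}\big)^T .
\]
Its fixed points are $0$, $p=(1,1/10)^T$ and $q=(1,1)^T$. Let $\sigma$ be any eigenpath. By Theorem~\ref{thm:irr}(i), $\lambda(r)>r$ for small $r>0$, because $\sqrt{s_1}>s_1$ there, and for large $r$, because $s_2^2>s_2$ there. For small $r>0$ the orbit of $\sigma(r)$ increases and stays below $p$. It therefore converges to $p$, and $p$ lies on $\sigma$. Since $p$ is locally attracting, $\lambda(r)<r$ just above $|p|$. Hence $\sigma$ contains a larger fixed point, which must be $q$. So $\sigma_1$ is constant on $[|p|,|q|]$.

Convergence of the Jacobian at infinity cannot be dropped from Theorem~\ref{thm:smooth}(ii) and (iii). Choose a $C^1$ function $g$ on $\Rp$ with $g(0)=0$, $g\le\id$, $1/2\le g'\le2$ and
\[
g(2^k)=\tfrac{17}{20}\,2^k,\qquad g\big(\tfrac32\,2^k\big)=\tfrac75\,2^k,\qquad k=0,1,2,\dots
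\]
This is possible because the linear interpolant of these values has slopes $17/20$, $11/10$ and $3/5$ and lies strictly below $\id$ on $(0,\infty)$. Put
\[
T(s)=\tfrac12\big(g(s_1)+s_2/10,\ g(s_2)+s_1/10\big)^T .
\]
All other parts of Assumption~\ref{ass:smooth} hold, and $|T(s)|\le\frac{11}{20}|s|$, so $T\not\ge\id$. By symmetry the diagonal is an eigenpath. The points $s^k=2^k(1,3/2)^T$ satisfy $T(s^{k+1})=s^k$, and Theorem~\ref{thm:main} gives a second eigenpath through them.

\section{Conclusions}\label{sec:concl}

Every continuous monotone operator on the orthant has an unbounded increasing invariant path, on which it acts as a scalar function. For strongly connected networks with $\Kinf$ gains, this function takes the place of the Perron root and of the loop gain of two systems. It decides the small gain condition, and in discrete time it gives the exact worst-case evolution of the associated Lyapunov function for the unforced network. The general existence proof is not constructive, and eigenpaths need not be unique. Under Assumption~\ref{ass:smooth} they are classified by the fixed points of the operator. If the small gain condition holds as well, the only eigenpath is the limit of the power method.

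\end{document}
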